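\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dx}{\,\mathrm{d}x}
\title[The sharp cost threshold for uniqueness of optimal harvesting]{The sharp cost threshold for uniqueness of optimal harvesting in a logistic model with weak grazing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study the maximization of the profit $J=\int_\Omega hu\dx-\int_\Omega(B_1+B_2h)h\dx$ over efforts $0\le h\le H$ and nonnegative solutions of
\[
-\Delta u=\lambda\Big[u-\frac{u^2}{K}-c\frac{u^2}{1+u^2}-h(x)u\Big]\ \text{ in }\Omega\subset\mathbb R^N,\qquad \frac{\partial u}{\partial\eta}+qu=0\ \text{ on }\partial\Omega .
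\]
Let $B_1=0$ and let $cK(1+K)$ be below an absolute constant; this includes the logistic case $c=0$. We prove that the optimal control is unique for all bounded $C^2$ domains, all $\lambda$ and all $q$ if and only if $B_2\ge K/(6(1+cK))$. Uniqueness then holds in every dimension, also under Neumann and Dirichlet conditions. For every smaller $B_2>0$, every $N\ge2$ and every $0<q<\infty$, we construct a smooth domain and a value of $\lambda$ with two optimal controls. We also show that a threshold independent of $(\Omega,\lambda,q)$ exists for every $B_1\ge0$ when $cK<8$, and that it tends to infinity as $B_1\downarrow0$. For small $B_1$ no such threshold exists if the per capita growth rate has a positive local maximum at a positive density.
\end{abstract}
\maketitle

\noindent{\bf Keywords:} Optimal control, Spatial ecology, Grazing and harvesting, Sharp uniqueness threshold, Multiple global maximizers

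\section{Introduction}\label{s1}
\noindent Throughout, $\Omega$ is a bounded connected open subset of $\mathbb R^N$ of class $C^2$. The density $u$ of a harvested population satisfies
\begin{equation}\label{main}
\left\{\begin{aligned}
&-\Delta u=\lambda u\,[g(u)-h(x)]&&\text{in }\Omega,\\
&\frac{\partial u}{\partial\eta}+qu=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\qquad g(s)=1-\frac sK-\frac{cs}{1+s^2}.
\end{equation}
Here $K>0$ is the carrying capacity and $c\ge0$ measures the grazing pressure (see \cite{May,NM}). We allow $0\le q\le\infty$, where $q=\infty$ means $u=0$ on $\partial\Omega$. We call $(\Omega,\lambda,q)$ a \emph{habitat} if $\lambda$ exceeds the principal eigenvalue of $-\Delta$ with this boundary condition. This is exactly the condition for \eqref{main} to have a positive solution when $h=0$.

The effort $h$ ranges over $U=\{h\in L^\infty(\Omega):0\le h\le H\}$, where $H>0$ is arbitrary. A pair $(h,u)$ is \emph{admissible} if $h\in U$ and $u$ is a bounded nonnegative weak solution of \eqref{main}. Given $B_1\ge0$ and $B_2>0$, we maximize
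\begin{equation}\label{obj}
J(h,u)=\int_\Omega hu\dx-\int_\Omega(B_1+B_2h)h\dx
\end{equation}
over admissible pairs. The first component of a maximizer is an \emph{optimal control}. This is the usual problem whenever each $h$ has at most one positive state. The optimality system is
\begin{equation}\label{os}
\left\{\begin{aligned}
&-\Delta u=\lambda u[g(u)-h],\quad u>0&&\text{in }\Omega,\\
&-\Delta p=\lambda\big[(g(u)+ug'(u)-h)p+h\big]&&\text{in }\Omega,\\
&h=\min\Big\{H,\max\Big\{0,\frac{u-pu-B_1}{2B_2}\Big\}\Big\},
\end{aligned}\right.
\end{equation}
where $u$ and $p$ are bounded and satisfy the boundary condition in \eqref{main}.

For $c=0$, this problem goes back to Leung and Stojanovic \cite{LS} and to Ca\~nada, G\'amez and Montero \cite{CGM}. Uniqueness of the optimal control has been proved when the price is small relative to the cost or the crowding effect is large \cite{CGM,GM,Mo}. Ding and Lenhart \cite{DL} considered the functional \eqref{obj} and obtained uniqueness for large $B_2$. Mallick, Ardra and Sasi \cite{MAS} introduced the grazing term and the Robin condition. For $N\in\{2,3\}$, $c<2(1-H)$ and large $K$ and $\lambda$, they proved that \eqref{os} has only one solution when $B_2$ is large. (Our $p$ is $\lambda$ times theirs.) In these works the restriction comes from estimates that depend on the data. They leave open how large $B_2$ has to be, and whether any restriction is needed.

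There are related results for other functionals. For the yield without costs, Mazari and Ruiz-Balet \cite{MR} proved strict concavity when the total effort is small and the environment is one-dimensional or nearly homogeneous. Lamonaca, Mazari-Fouquer and Nadin \cite{LMN} found several solutions of the optimality system of a mean field fishery model, and left open which of them is optimal. Pighin \cite{Pi} obtained two global minimizers for semilinear tracking problems by a suitable choice of the target. To our knowledge, neither a sharp uniqueness condition nor an example with two optimal controls has been published for \eqref{main}--\eqref{obj}, even for $c=0$.

For $B_1=0$ and weak grazing we determine exactly when the following property holds in every habitat:
\begin{center}
{\bf (P)}\quad system \eqref{os} has exactly one solution $(h,u,p)$, and $h$ is the only optimal control.
\end{center}
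We begin with an explicit sufficient condition.

\begin{theorem}\label{T1}
Let $B_1=0$, $cK<5$ and $B_2\ge\dfrac{K}{6(1-cK/5)}$. Then {\rm(P)} holds in every habitat.
\end{theorem}

\noindent The second theorem shows that a restriction is needed, although all coefficients in \eqref{main} are constant.

\begin{theorem}\label{T2}
Let $B_1=0$, $c\ge0$ and $0<B_2<\dfrac{K}{6(1+cK)}$. For every $N\ge2$ and $0<q<\infty$ there is a habitat $(\Omega,\lambda,q)$, with $\Omega\subset\mathbb R^N$ smooth, that has at least two optimal controls.
\end{theorem}

\noindent Thus the threshold for the logistic equation is exactly $K/6$. The bound in Theorem \ref{T2} is also the exact threshold under weak grazing.

\begin{theorem}\label{T3}
There is an absolute constant $\varepsilon_0>0$ such that, if $B_1=0$ and $cK(1+K)\le\varepsilon_0$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item the optimal control is unique in every habitat;
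\item {\rm(P)} holds in every habitat;
\item $B_2\ge\dfrac{K}{6(1+cK)}$.
\end{enumerate}
\end{theorem}

\noindent We next allow stronger grazing and a linear cost. Since $\max g'=-1/K+c/8$, the condition $cK<8$ says that $g'<0$ everywhere.

\begin{theorem}\label{T4}
Let $cK<8$. There is $C=C(c,K)$ such that {\rm(P)} holds in every habitat if $B_1=0$ and $B_2\ge C$, or if $B_1>0$ and $B_2\ge C(1+B_1^{-1/2})$.
\end{theorem}

\noindent The last theorem shows that the threshold must blow up as $B_1\downarrow0$, and that grazing can destroy it. If $cK>8$, then $g'$ has two positive zeros $s_1<s_2$. The function $g$ increases between them and decreases elsewhere, and there is a unique $s_0\in(0,s_1)$ with $g(s_0)=g(s_2)$.

\begin{theorem}\label{T5}
The conclusion of Theorem \ref{T2} also holds in each of the following cases:
\begin{enumerate}[\rm(i)]
\item $c\ge0$ and $B_2>0$ are arbitrary, and $B_1>0$ is sufficiently small, depending on $c,K,H,B_2$;
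\item $cK>8$, $0\le B_1<s_0$ and $\min\{H,s_2/B_2\}<g(s_2)$.
\end{enumerate}
\end{theorem}

\noindent One has $g(s_2)=1-2cs_2^3/(1+s_2^2)^2$. This is positive if $c\le3/2$, and it tends to $1$ as $K\to\infty$ for fixed $c>0$. Hence, for $H<1$, large $K$ and small $B_1$, case (ii) covers every $B_2>0$. In particular, the largeness conditions in \cite{MAS} cannot be replaced by a bound on $B_2$ that is independent of the habitat.

Sharpness always refers to the class of all habitats; a particular habitat may have a smaller threshold. Our examples use Robin conditions. We do not determine the exact threshold for $B_1>0$ or for intermediate grazing.

In Section \ref{s2} we compare a solution of \eqref{os} with an arbitrary competitor. Section \ref{s3} contains the uniqueness proofs. In Section \ref{s4} we reduce non-uniqueness to a finite-dimensional question, and in Section \ref{s5} we prove Theorems \ref{T2} and \ref{T5}.

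\section{The optimality system}\label{s2}
\noindent We use some standard facts. Every admissible state satisfies $0\le u\le K$ and belongs to $W^{2,r}(\Omega)$ for all finite $r$, hence to $C^1(\overline\Omega)$; see \cite[Section 2.4]{Gr}. The adjoint $p$ has the same regularity. By the strong maximum principle and Hopf's lemma, a nonzero state is positive on $\overline\Omega$ if $q<\infty$, and comparable to $\operatorname{dist}(x,\partial\Omega)$ if $q=\infty$. A maximizer exists: along a maximizing sequence we may assume that the controls converge weakly in $L^2$ and the states converge in $C^1$, and the cost is weakly lower semicontinuous.

In this section and the next we assume $cK<8$, so that $g'\le-\gamma$ with $\gamma=1/K-c/8>0$.

\begin{lemma}\label{L:os}
Every optimal control is the first component of a solution of \eqref{os}. Every solution of \eqref{os} is determined by $u$ and has $p\ge0$. If $B_1=0$, then $p>0$ in $\Omega$.
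\end{lemma}
\begin{proof}
Let $(h,u)$ be admissible with $u>0$. The principal eigenvalue of $-\Delta-\lambda(g(u)-h)$ is zero. So that of $\mathcal L=-\Delta-\lambda(g(u)+ug'(u)-h)$ is positive, and $\mathcal L$ has a positive inverse. The state equation determines $h$ from $u$, and the adjoint equation gives $p=\lambda\mathcal L^{-1}h\ge0$. Moreover $p>0$ unless $h=0$. If $B_1=0$, the last line of \eqref{os} excludes $h=p=0$.

Now let $(h,u)$ be a maximizer. If $u=0$, then $J\ge0$ forces $h=0$, and we replace $u$ by the positive unharvested state. So assume $u>0$, and let $k\in U$. The implicit function theorem in $W^{2,r}$, $r>N$, gives positive states for the controls $h+s(k-h)$ with $s\ge0$ small. Their derivative at $s=0$ is $-\lambda\mathcal L^{-1}((k-h)u)$. Since $\mathcal L$ is symmetric, differentiating $J$ gives
\[
\int_\Omega(k-h)(u-pu-B_1-2B_2h)\dx\le0\qquad\text{for all }k\in U .
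\]
This is equivalent to the last line of \eqref{os}.
\end{proof}

Fix a solution $(h,u,p)$ of \eqref{os} and an admissible pair $(k,w)$ with $w>0$. Put
\[
v=\frac wu,\quad z=v-1,\quad \xi=\frac pu,\quad \theta=\frac hu,\quad t=\frac ku,\quad \kappa=t-\theta,\quad G=-\int_0^1g'(u+s(w-u))\,\mathrm ds .
\]
The formula for $h$ gives
\begin{equation}\label{vi}
\kappa\Big(1-p-\frac{B_1}{u}-2B_2\theta\Big)\le0,\qquad 0\le2B_2\theta\le(1-p)_+ .
\end{equation}
We call two $C^1$ functions $X(\xi,v)$, $Y(\xi,v)$ on $[0,\infty)\times(0,\infty)$ a \emph{monotone pair} if
\[
X_\xi\ge0,\qquad Y_v\ge0,\qquad (X_v+Y_\xi)^2\le4X_\xi Y_v .
\]

\begin{lemma}\label{L:mono}
For every monotone pair,
\begin{equation}\label{mono}
\int_\Omega u^2\Big[X(\xi,v)\big(\theta+pg'(u)\big)-Y(\xi,v)\,uv(\kappa+Gz)\Big]\dx\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Since $g(w)-g(u)=-Guz$, the equations for $u$, $w$ and $p$ give
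\begin{align*}
\operatorname{div}(u^2\nabla\xi)&=u\Delta p-p\Delta u=-\lambda u^2\big(\theta+pg'(u)\big),\\
\operatorname{div}(u^2\nabla v)&=u\Delta w-w\Delta u=\lambda u^3v(\kappa+Gz).
\end{align*}
Multiply these by $X$ and $Y$ respectively and integrate by parts. If $q<\infty$, the normal derivatives of $\xi$ and $v$ vanish. If $q=\infty$, then $\xi$, $v$, $1/v$, $u\nabla\xi$ and $u\nabla v$ are bounded, so the fields $Xu^2\nabla\xi$ and $Yu^2\nabla v$ are $O(\operatorname{dist}(x,\partial\Omega))$. In both cases there is no boundary term. The left side of \eqref{mono} therefore equals
\[
\frac1\lambda\int_\Omega u^2\Big[X_\xi|\nabla\xi|^2+(X_v+Y_\xi)\nabla\xi\cdot\nabla v+Y_v|\nabla v|^2\Big]\dx\ge0 .\qedhere
\]
\end{proof}

For an integer $n\ge2$ put $\phi_n=(v^n-1)/n$. We use monotone pairs of the form
\begin{equation}\label{pair}
X=-\phi_n+X_1,\qquad Y=\xi v^{n-1}+Y_1 .
\end{equation}
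The choice $X_1=Y_1=0$ is allowed. In that case \eqref{mono} is a stationary form of the relative entropy inequality of Michel, Mischler and Perthame \cite{MMP}. The aim of certifying global optimality from the optimality system is shared with \cite{ADH}, where a smallness condition on the adjoint is used instead.

We have $J(k,w)-J(h,u)=\int_\Omega u^2[tv-\theta-B_1\kappa/u-B_2(t^2-\theta^2)]\dx$. Adding \eqref{mono}, we obtain
\begin{equation}\label{key}
J(k,w)-J(h,u)\le\int_\Omega u^2\,\mathcal F\dx,\qquad \mathcal F=R_n-pD_n+Q,
\end{equation}
where
\begin{align}
R_n&=tv-\theta-\frac{B_1}{u}\kappa-B_2(t^2-\theta^2)-\theta\phi_n-pv^n\kappa\label{R1}\\
&=\kappa\Big(v-pv^n-\frac{B_1}{u}-2B_2\theta\Big)-B_2\kappa^2-\theta(\phi_n-z),\label{R2}\\
D_n&=g'(u)\phi_n+v^n\,\frac{g(u)-g(uv)}{u},\nonumber\\
Q&=X_1\big(\theta+pg'(u)\big)-Y_1uv(\kappa+Gz).\nonumber
\end{align}
Let $\omega_n(s)=-(n+1)g'(s)-sg''(s)$. For fixed $u$, the function $D_n$ vanishes at $v=1$, and $\partial_vD_n=v^{n-1}\int_1^v\omega_n(us)\,\mathrm ds$. Hence
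\begin{equation}\label{D}
D_n\ge(\min\omega_n)\,\Lambda_n,\qquad \Lambda_n=\int_1^vs^{n-1}(s-1)\,\mathrm ds,\qquad \Lambda_2=\frac{z^2(2v+1)}6,
\end{equation}
where the minimum is taken between $u$ and $w$.

The next lemma bounds $R_n$ without any restriction on the size of $p$ or $v$.

\begin{lemma}\label{L:R}
Let $B_1=0$. Then, almost everywhere,
\begin{enumerate}[\rm(i)]
\item $4B_2R_n\le pv^2(1-v^{n-1})^2$;
\item $4B_2R_2\le\min\{p,1\}\,z^2\min\{v,1\}^2$;
\item $4B_2R_2\le pz^2\big[v^2-(1-p)(v+1)^2\big]_+$ where $p<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Where $p\ge1$ we have $\theta=0$ and $R_n=tv(1-pv^{n-1})-B_2t^2$. As $t\ge0$, this gives $4B_2R_n\le v^2(1-v^{n-1})_+^2$, which implies (i) and (ii).

Where $p<1$ we have $\theta>0$. Put $B'=(1-p)/(2\theta)\ge B_2$. If $B'>B_2$, then $h=H$ and so $t\le\theta$. Replacing $B_2$ by $B'$ in \eqref{R1} therefore does not decrease $R_n$. Maximizing the resulting expression over $t\ge0$ gives
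\begin{equation}\label{Rmax}
4B'R_n\le v^2(1-pv^{n-1})_+^2+(1-p)(2pv^n-1-p-2\phi_n).
\end{equation}
The right sides of (i)--(iii) are nonnegative, so it suffices to prove them with $B'$ in place of $B_2$.

Without the positive part, the right side of \eqref{Rmax} equals
\[
(1-p)(v^2-1-2\phi_n)+pv^2(1-v^{n-1})^2-p(1-p)(v^n-1)^2 .
\]
Indeed, both are quadratic in $p$, with the same leading coefficient and the same values at $p=0$ and $p=1$. Since $\phi_n-\phi_2=\int_1^v(s^{n-1}-s)\,\mathrm ds\ge0$, we obtain (i). Taking $n=2$ gives (iii).

It remains to prove (ii). For $v\le1$ it follows from (i). For $v\ge1$ and $pv\le1$ it follows from (iii), because
\[
v^2-(1-p)(v+1)^2=p(v+1)^2-2v-1\le1+\frac1v-v\le1 .
\]
For $pv\ge1$, inequality \eqref{Rmax} gives
\[
4B'R_2-pz^2\le-(2v^2-1)p^2+2(v^2+v-1)p-v^2 .
\]
Here $v>1$, so this quadratic in $p$ has negative leading coefficient and discriminant $-4(v-1)^3(v+1)<0$. It is therefore negative.
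\end{proof}

\section{Uniqueness of the optimal control}\label{s3}
\noindent Let $(h,u,p)$ and $(k,w,\tilde p)$ be any two solutions of \eqref{os}. To prove (P) it is enough to find a monotone pair \eqref{pair} for which
\begin{equation}\label{goal}
\mathcal F\le0\ \text{ a.e. in }\Omega,\qquad \mathcal F<0\ \text{ a.e. on }\{v\ne1\}.
\end{equation}
Indeed, if $w\not\equiv u$, then \eqref{key} gives $J(k,w)<J(h,u)$. Exchanging the two solutions gives the opposite inequality. So $w=u$, and (P) follows from Lemma \ref{L:os}.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}:} Take $n=2$ and $X_1=Y_1=0$. We have
\[
\omega_2(s)=\frac3K-c\,\frac{s^4+6s^2-3}{(1+s^2)^3}\ge\frac3K-\frac{3c}5\ge\frac1{2B_2}.
\]
For the first inequality, put $x=s^2$ and use $x^3\ge3x-2$ to get
\[
3(1+x)^3-5(x^2+6x-3)=3x^3+4x^2-21x+18\ge4x^2-12x+12>0 .
\]
By \eqref{D} and Lemma \ref{L:R}(ii),
\[
\mathcal F\le\frac{pz^2}{4B_2}\Big[\min\{v,1\}^2-\frac{2v+1}3\Big].
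\]
The bracket is negative for every positive $v\ne1$, and $p>0$. This proves \eqref{goal}.\qed

\begin{remark}
{\rm The argument never differentiates $g$ with respect to $x$. It applies unchanged to $g(x,s)=a_0(x)-a_1(x)s$ with $a_0,a_1\in L^\infty(\Omega)$ and $\inf a_1>0$, provided that the unharvested equation has a positive solution. Here $\omega_2=3a_1(x)$. So for $B_1=0$, property (P) holds for the heterogeneous logistic model whenever $6B_2\inf a_1\ge1$, whatever the growth rate $a_0$.}
\end{remark}

With grazing, $\omega_2(s)$ falls below $\omega_2(0)$, and the preceding proof does not reach the threshold of Theorem \ref{T3}. We recover the loss from the gradient term that was discarded in Lemma \ref{L:mono}.

\medskip
\noindent{\bf Proof of Theorem \ref{T3}:} Clearly (ii) implies (i). Theorem \ref{T2}, proved in Section \ref{s5}, shows that (i) implies (iii). Assume (iii).

\smallskip
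\noindent{\bf Normalization.} Let $b=1/K+c$. Replace $u$, $w$, $g(s)$ and $B_2$ by $bu$, $bw$, $g(s/b)$ and $bB_2$. This preserves \eqref{os} and multiplies $J$ by $b$. Put $\varepsilon=2\varepsilon_0$ and assume $\varepsilon\le1/4$. The second derivative of $s/(1+s^2)=\operatorname{Re}(s+i)^{-1}$ is bounded by $2$. So we now have
\[
B_2\ge\tfrac16,\qquad 0<u,w\le2,\qquad g'(0)=-1,\qquad |g''|\le\varepsilon .
\]
It follows that $|g'(u)|\le2$, $|G-1|\le2\varepsilon$ and $|\omega_2(s)-3|\le4\varepsilon s$.

Take $n=2$ and put $E=R_2-3p\Lambda_2$. Lemma \ref{L:R}(ii) gives $E\le0$, and \eqref{D} gives
\begin{equation}\label{F}
\mathcal F\le E+4\varepsilon\max\{u,w\}\,p\Lambda_2+Q .
\end{equation}
In \eqref{R2}, write $v-pv^2-2B_2\theta=v^2(1-p-2B_2\theta)+z\big(2B_2\theta(v+1)-v\big)$. Then \eqref{vi} yields
\begin{equation}\label{Rloc}
R_2\le-\kappa z-\frac{\kappa^2}6+\big(|z|+3(1-p)_+\big)|\kappa z|\qquad\text{if }|z|\le\tfrac12 .
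\end{equation}
Below, $C$ denotes absolute constants.

\smallskip
\noindent{\bf The monotone pair.} Fix $\chi\in C_c^\infty((\frac12,\frac32))$ with $\chi(v)=v-1$ for $|v-1|\le\frac14$. For small $\alpha\in(0,\frac12)$ put
\[
S=\frac{\xi}{1+\xi},\qquad X_1=-\frac{\alpha^2\chi^2}{(1+\xi)^2},\qquad Y_1=2\alpha^2S\chi\chi'-\alpha S^2\chi .
\]
Since $S^2\le S\le\xi$, for small $\alpha$ the pair \eqref{pair} satisfies
\[
X_\xi=\frac{2\alpha^2\chi^2}{(1+\xi)^3},\qquad X_v+Y_\xi=-\frac{2\alpha\chi\,\xi}{(1+\xi)^3},\qquad Y_v\ge\frac\xi2 .
\]
Hence it is monotone. Put $e=uS=p/(1+\xi)$, so that $e\le2\min\{p,1\}$. We have $Q=0$ if $|z|\ge\frac12$. Since $X_1\theta\le0$ and $|\chi|\le C|z|$, we also have
\begin{equation}\label{Q}
Q\le\alpha eS\,v\chi\,(\kappa+Gz)+C\alpha^2e(z^2+\kappa^2).
\end{equation}
We now choose $\delta\in(0,\frac14]$, then $\alpha$, and finally $\varepsilon$.

\smallskip
\noindent{\bf Case 1: $|z|\le\delta$ and $1-\delta\le p\le2$.} By \eqref{Rloc},
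\[
E\le-\frac{\kappa^2}6-\kappa z-\frac32z^2+C\delta(z^2+\kappa^2).
\]
Here $S=p/(p+u)\ge\frac14$, so $\vartheta=\alpha eS$ lies in $[\alpha u/16,1]$. Since $E\le0$, we have $E\le\vartheta E$. Inserting this and \eqref{Q} into \eqref{F}, we find that the terms $\pm\vartheta\kappa z$ cancel and
\[
\mathcal F\le\vartheta\Big[-\frac{\kappa^2}6-\frac{z^2}2+C\Big(\delta+\alpha+\frac\varepsilon\alpha\Big)(z^2+\kappa^2)\Big].
\]
Fix $\delta$ so that $C\delta\le1/12$. Then \eqref{goal} holds at these points if $\alpha$ and $\varepsilon/\alpha$ are small.

\smallskip
\noindent{\bf Case 2: all other points.} We claim that
\begin{equation}\label{slack}
E\le-c_1p\Lambda_2
\end{equation}
with $c_1>0$ depending only on $\delta$. If $|z|\ge\delta$, this follows from Lemma \ref{L:R}(ii), since $3\min\{v,1\}^2/(2v+1)$ is then at most a constant less than $1$. If $p\ge2$, the same estimate gives $R_2\le3\Lambda_2\le\frac32p\Lambda_2$. Finally, let $p\le1-\delta$ and $|z|\le\delta$. Then $v^2-\frac{2v+1}3=\frac{z(3v+1)}3\le2\delta$ and $(v+1)^2\ge3$. So Lemma \ref{L:R}(iii) gives
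\[
R_2\le\frac32pz^2\Big(\frac{2v+1}3-\delta\Big)=3p\Lambda_2-\frac32\delta pz^2 .
\]
This proves \eqref{slack}.

If $|z|\ge\frac12$, we conclude that $\mathcal F\le(8\varepsilon-c_1)p\Lambda_2$, which is negative for small $\varepsilon$. If $|z|\le\frac12$, then $\Lambda_2$ is comparable to $z^2$, and \eqref{Rloc} gives $E\le Cz^2-\kappa^2/12$. Take a convex combination of this bound and \eqref{slack}, giving the former a weight equal to a small multiple of $\min\{p,1\}$. We get $E\le-c_2(pz^2+\min\{p,1\}\kappa^2)$ with $c_2=c_2(\delta)>0$. By \eqref{F} and \eqref{Q},
\[
\mathcal F\le(-c_2+C\varepsilon+C\alpha)\big(pz^2+\min\{p,1\}\kappa^2\big).
\]
Choosing $\alpha$ and then $\varepsilon$ small proves \eqref{goal}. All these choices are absolute.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{T4}:} Assume $B_2\ge1/\gamma$. By \eqref{vi}, $\kappa\ge-\theta\ge-\gamma/2$. Thus $\kappa+Gz>0$ on $\{v>2\}$. Lemma \ref{L:mono} with $X=0$ and $Y=(v-2)_+^2$ shows that $v\le2$. Exchanging the two solutions gives $v\ge\frac12$. Fix $n\ge2$ such that $\omega_n\ge1$ on $[0,K]$. By \eqref{D}, $D_n\ge2^{-n}z^2$. The constants $C_1,C_2$ below depend only on $n$.

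If $B_1=0$, take $X_1=Y_1=0$. Lemma \ref{L:R}(i) gives $\mathcal F\le(C_1/B_2-2^{-n})pz^2$, and \eqref{goal} holds for $B_2>2^nC_1$.

If $B_1>0$, take $X_1=0$ and $Y_1=\mu(1-1/v)$ with $\mu=B_1^{-1/2}$. The pair \eqref{pair} is monotone, and $Q=-\mu uz(\kappa+Gz)$. Where $u\le B_1/2$ we have $w\le B_1$, so $h=k=0$ and $\mathcal F\le-\gamma\mu uz^2$. At the remaining points we use
\[
R_n\le C_2|\kappa z|-B_2\kappa^2 .
\]
To see this, note that $\phi_n\ge z$ in \eqref{R2}. If $p\le1$, the first term of \eqref{R2} is at most $\kappa(z-p(v^n-1))$ by \eqref{vi}. If $p>1$, then $\theta=0$ and $\kappa\ge0$, so it is at most $\kappa(v-v^n)$. Maximizing over $\kappa$, we obtain
\[
\mathcal F\le\Big[\frac{(C_2+\mu u)^2}{4B_2}-\gamma\mu u\Big]z^2 .
\]
For $B_1/2<u\le K$ we have $(C_2+\mu u)^2/(\mu u)\le(4C_2^2+2K)B_1^{-1/2}$. So \eqref{goal} holds once $4\gamma B_2$ exceeds this number.\qed

\section{Reduction to a patch model}\label{s4}
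\noindent From now on $c\ge0$ is arbitrary. We look for a maximizer that jumps as a parameter varies. A continuity argument then gives two maximizers at one parameter value; an argument of this kind appears in \cite{Pi}.

Consider a family of maximization problems indexed by a compact interval $I$, each having a maximizer. Let $\Theta$ be a real function of the admissible pairs. We say that the family has a \emph{gap} if all the maximal values are positive and there is a number $a$ such that:
\begin{itemize}
\item no maximizer, for any parameter in $I$, has $\Theta=a$;
\item all maximizers have $\Theta<a$ at one endpoint of $I$, and $\Theta>a$ at the other.
\end{itemize}
We say that families $\mathcal P^\varepsilon$ \emph{converge} to $\mathcal P$ if the following holds. Whenever $\varepsilon_j\to0$, $\tau_j\to\tau$ in $I$ and $x_j$ is a maximizer of $\mathcal P^{\varepsilon_j}$ at $\tau_j$, the values of $\Theta$ and of the payoff at $x_j$ converge, along a subsequence, to those of a maximizer of $\mathcal P$ at $\tau$. Arguing by contradiction along sequences, we see that \emph{if $\mathcal P$ has a gap, then so does $\mathcal P^\varepsilon$ for all small $\varepsilon$.}

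A \emph{patch model} consists of volumes $V_1,\dots,V_M>0$, loss rates $\mu_1,\dots,\mu_M>0$ and conductances $d_1,\dots,d_{M-1}>0$. Put $d_0=d_M=0$ and, for $\tau>0$,
\[
(\mathcal A_\tau u)_i=d_{i-1}(u_i-u_{i-1})+d_i(u_i-u_{i+1})+\tau\mu_iV_iu_i .
\]
The problem is to maximize $\sum_iV_i(h_iu_i-B_1h_i-B_2h_i^2)$ subject to
\begin{equation}\label{patch}
(\mathcal A_\tau u)_i=V_iu_i\big(g(u_i)-h_i\big),\qquad u_i\ge0,\qquad 0\le h_i\le H .
\end{equation}
Every solution has $u_i\le K$, and its components are either all zero or all positive.

Thin channels are a classical way to derive such systems from a diffusion equation; see \cite{HV,Mor}. We prove the version we need, which includes the optimization.

\begin{proposition}\label{P:real}
Suppose that a patch model has a gap for $\tau$ in a compact interval $I\subset(0,\infty)$, with $\Theta=u_m$ for some index $m$. Then the conclusion of Theorem \ref{T2} holds for the same $c,K,H,B_1,B_2$.
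\end{proposition}
\begin{proof}
{\bf Step 1: the domain.} Take a smooth bounded convex domain of revolution about the $x_1$-axis whose boundary contains two flat discs orthogonal to the axis. If we stretch it along and across the axis at fixed volume, its surface area takes all large values. So for a large constant $A$ there are domains $\Omega_1,\dots,\Omega_M$ of this kind, the \emph{rooms}, with
\[
|\Omega_i|=V_i,\qquad |\partial\Omega_i|=A\mu_iV_i .
\]
For small $\varepsilon>0$, place the rooms in order along the axis, with consecutive flat faces at distance $\ell=1/|\log\varepsilon|$. Join $\Omega_i$ to $\Omega_{i+1}$ by a coaxial cylinder whose cross-section has radius $r_i$ and $(N-1)$-dimensional measure $\varepsilon\ell d_i$. Then $r_i/\ell\to0$. Round the junctions by widening each cylinder, within distance $r_i$ of its ends, with a fixed smooth profile scaled by $r_i$.

This gives a smooth bounded domain $\Omega^\varepsilon$. The volume and surface area of the necks tend to zero. We identify each room with its translates. Take $\lambda=\varepsilon$ and Robin coefficient $\varepsilon\tau/A$, and let $\Theta$ be the mean of $u$ over $\Omega_m$. The weak form of \eqref{main} is
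\begin{equation}\label{weak}
\frac1\varepsilon\int_{\Omega^\varepsilon}\nabla u\cdot\nabla\zeta\dx+\frac\tau A\int_{\partial\Omega^\varepsilon}u\zeta\,\mathrm ds=\int_{\Omega^\varepsilon}f\zeta\dx\qquad\text{for all }\zeta\in H^1(\Omega^\varepsilon),
\end{equation}
with $f=u(g(u)-h)$.

\smallskip
{\bf Step 2: passage to the limit.} Let $u^\varepsilon$ and $f^\varepsilon$ be any uniformly bounded functions satisfying \eqref{weak}, where $\varepsilon\to0$ and $\tau_\varepsilon\to\tau$. Testing with $u^\varepsilon$ gives $\|\nabla u^\varepsilon\|_{L^2}\le C\varepsilon^{1/2}$. Along a subsequence, $u^\varepsilon$ converges in $H^1(\Omega_i)$ to a constant $u_i$, and $\int_{\Omega_i}f^\varepsilon\dx$ converges to a number $f_i$.

The trace maps $H^1(\Omega_i)$ into $L^s(\partial\Omega_i)$ for some $s>2$. By the Poincar\'e and H\"older inequalities, the mean of $u^\varepsilon$ over an end disc of a cylinder differs from its mean over the adjacent room by at most
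\[
C(\varepsilon\ell)^{-1/s}\varepsilon^{1/2}\longrightarrow0 .
\]
Moving this disc a distance $r_i$ into the cylinder changes the mean by at most
\[
\Big(\frac{r_i}{\varepsilon\ell d_i}\Big)^{1/2}\|\nabla u^\varepsilon\|_{L^2}\le C\Big(\frac{r_i}{\ell}\Big)^{1/2}\longrightarrow0 .
\]
Now take a continuous $\zeta=\zeta(x_1)$ that equals $1$ on $\Omega_i$ and $0$ on the other rooms, is constant on the widened parts of the necks, and is affine on their straight parts. The $i$th neck contributes to the first term of \eqref{weak} the factor $\ell d_i/(\ell-2r_i)$ times the difference of the means at the two ends of its straight part. This tends to $d_i(u_i-u_{i+1})$. The other adjacent neck is treated in the same way, and the boundary term tends to $\tau\mu_iV_iu_i$. Hence
\begin{equation}\label{lim}
(\mathcal A_\tau u)_i=f_i .
\end{equation}

Apply this to admissible pairs $(h^\varepsilon,u^\varepsilon)$, and let $h_i$ be a subsequential limit of the mean of $h^\varepsilon$ over $\Omega_i$. Then $(h_i,u_i)_i$ solves \eqref{patch}. By Jensen's inequality, its payoff is at least $\limsup J(h^\varepsilon,u^\varepsilon)$ along that subsequence.

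\smallskip
{\bf Step 3: recovery of the maximum.} Let $(h_i,u_i)_i$ be a maximizer of the patch model at $\tau$. Its payoff is positive, so all $u_i>0$ and some $h_i>0$. Fix $\delta\in(0,1)$. Let $h'$ equal $(1-\delta)h_i$ on $\Omega_i$ and $0$ on the necks.

Choose $L>0$ so that $s\mapsto s(g(s)-H+L)$ increases on $[0,K]$. For $0\le w\le K$, let $Tw$ solve
\begin{equation}\label{T}
-\varepsilon^{-1}\Delta(Tw)+L\,Tw=w\big(g(w)-h'+L\big)
\end{equation}
with Robin coefficient $\varepsilon\tau_\varepsilon/A$. The map $T$ preserves order, and $0\le Tw\le K$.

Take $\Omega_i'\Subset\Omega_i$ and $w_0=\sum_iu_i\mathbf 1_{\Omega_i'}$. By \eqref{lim}, $Tw_0$ converges on the rooms to the constants $\tilde u_i$ determined by
\[
(\mathcal A_\tau\tilde u)_i+LV_i\tilde u_i=|\Omega_i'|\,u_i\big(g(u_i)-(1-\delta)h_i+L\big).
\]
The convergence is uniform on each $\Omega_i'$ by interior estimates, since $Tw_0$ and its Laplacian are bounded. The matrix on the left is irreducible and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. So its inverse has strictly positive entries. Comparison with \eqref{patch} shows that $\tilde u_i>u_i$ for all $i$, provided that the measures $|\Omega_i\setminus\Omega_i'|$ are small enough.

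Thus $Tw_0\ge w_0$ for small $\varepsilon$, and the iterates $T^jw_0$ increase to a state $w\ge w_0$ for the control $h'$. Now let $\varepsilon\to0$, then $\Omega_i'\uparrow\Omega_i$, and then $\delta\to0$. We find that the lower limit of the maximal profits is at least the maximum of the patch model.

Together with Step 2, this shows that the problems on $\Omega^\varepsilon$ converge to the patch model. Fix $\varepsilon$ so small that the family on $\Omega^\varepsilon$ has a gap.

\smallskip
{\bf Step 4: two optimal controls.} The maximal profit on this fixed domain is lower semicontinuous in $\tau$. To see this, let $(h,u)$ be a maximizer at $\tau$ and define $T$ by \eqref{T} with $h'=(1-\delta)h$. Since $hu\not\equiv0$, the strong maximum principle and Hopf's lemma give $Tu>u$ on $\overline{\Omega^\varepsilon}$. This inequality persists for nearby parameters, because $Tu$ depends continuously on the Robin coefficient in the uniform norm. For those parameters, iteration gives a state $w\ge u$ for $h'$. Letting $\delta\to0$ proves the claim.

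If $\tau_j\to\tau$, maximizers at $\tau_j$ have a subsequence whose controls converge weakly and whose states converge in $C^1$. The limit is admissible, and by the claim it is a maximizer at $\tau$. So the set of parameters having a maximizer with $\Theta<a$ is closed, and so is the set of those having one with $\Theta>a$. Both are nonempty and they cover $I$, so they intersect. At a common point there are maximizers $(h,u)$ and $(k,w)$ with $u\not\equiv w$.

Suppose that $h=k$. Iterating \eqref{T} with $h'=h$ from the constant $K$ gives a state $\bar u\ge\max\{u,w\}$ for this control. It differs from one of the two states, say $u$, and so $\bar u>u$ by the strong maximum principle. Since $h\not\equiv0$, we get $J(h,\bar u)>J(h,u)$, a contradiction. Hence $h\ne k$.

Finally, dilating the domain by a factor $R$ changes $(\lambda,q)$ to $(\lambda/R^2,q/R)$ and multiplies $J$ by $R^N$. So any Robin coefficient in $(0,\infty)$ can be prescribed. The resulting triple is a habitat because it carries a positive state.
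\end{proof}

\section{Non-uniqueness of the optimal control}\label{s5}
\noindent We use a chain of patches with rapidly increasing volumes and rapidly decreasing densities. In the limit the population moves in one direction only. The last patch is a sink, and the profit it yields is a convex function of its inflow.

Put $b=1/K+c$ and $B=bB_2$. Fix an integer $m\ge1$ and a number $\beta\ge0$. For $\sigma>0$, the \emph{limit problem} is to maximize
\begin{equation}\label{Jlim}
\mathcal J=\sum_{i=1}^m(t_iy_i-Bt_i^2)+\frac1{4B}\Big(\frac{y_m}\sigma-\beta\Big)_+^2
\end{equation}
over $t_i,y_i\ge0$ satisfying
\begin{equation}\label{chain}
(i-1)y_{i-1}-iy_i+y_i(2-y_i-t_i)=0,\qquad i=1,\dots,m .
\end{equation}
Summing \eqref{chain} shows that $y$ is bounded, so a maximizer exists. The maximum is positive, as one sees by taking $t_1>0$ small, $y_1=1-t_1$ and all other $t_i=0$. If $y_1=0$ then all $y_i$ vanish, and if $y_1>0$ they are all positive. Thus maximizers have all $y_i>0$.

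\begin{lemma}\label{L:chain}
Suppose that the limit problem has a gap for $\sigma$ in a compact interval of $(0,\infty)$, with $\Theta=y_m$. Then, for every small $\rho>0$, the conclusion of Theorem \ref{T2} holds with $B_1=\beta\rho^{2m+2}/b$.
\end{lemma}
\begin{proof}
Put $\delta_i=\rho^{2i}$. Consider the patch model with $M=m+1$, volumes $V_i=\delta_i^{-2}$, and
\begin{gather*}
d_i=\frac i{\delta_i},\qquad \mu_i=1-2\delta_i\qquad(1\le i<m),\\
d_m=\frac1{\rho\delta_m},\qquad \mu_m=1-\Big(2-m+\frac1\rho\Big)\delta_m,\qquad \mu_{m+1}=1 .
\end{gather*}
These numbers are positive for small $\rho$. Substitute
\[
\tau=1+\sigma\rho\delta_m,\qquad u_i=\frac{\delta_iy_i}b,\qquad h_i=\delta_it_i .
\]
The payoff, multiplied by $b$, becomes
\begin{equation}\label{Jrho}
\sum_{i=1}^{m+1}\Big(t_iy_i-Bt_i^2-\beta\,\frac{\delta_{m+1}}{\delta_i}\,t_i\Big).
\end{equation}
Let $\Gamma_i(y)=(1-g(\delta_iy/b))/\delta_i$. Then $\Gamma_i(y)\ge y/(bK)$ for $y\ge0$. Since $g'(0)=-b$, we have $\Gamma_i(y)\to y$ locally in $C^1$ as $\rho\to0$. Multiply the first $m$ equations in \eqref{patch} by $b$ and the last by $b\rho$. They become
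\begin{equation}\label{scaled}
\begin{aligned}
(i-1)y_{i-1}-iy_i+y_i\big(2-\Gamma_i(y_i)-t_i\big)&=O(\rho|y|),\qquad i\le m,\\
y_m-\sigma y_{m+1}-\rho y_{m+1}\big(\Gamma_{m+1}(y_{m+1})+t_{m+1}\big)&=O(\rho|y|).
\end{aligned}
\end{equation}
The right sides are linear forms in $y$ with coefficients $O(\rho)$, uniformly in $\sigma$. In the $m$th equation, the outflow $y_m/\rho$ cancels against the term $1/\rho$ in $\mu_m$.

Summing \eqref{scaled} and using $t_i\ge0$, we get
\[
\frac1{bK}\sum_{i\le m}y_i^2+\sigma y_{m+1}\le C\sum_{i\le m}y_i+C\rho y_{m+1}.
\]
So $y$ is bounded uniformly for small $\rho$. At a maximizer \eqref{Jrho} is nonnegative, so $t$ is bounded too. Hence, as $\rho\to0$ and $\sigma_\rho\to\sigma$, maximizers converge along a subsequence to a solution of \eqref{chain} with $y_{m+1}=y_m/\sigma$. The limit of \eqref{Jrho}, maximized over $t_{m+1}\ge0$, is \eqref{Jlim}.

Conversely, take a maximizer of the limit problem, together with $y_{m+1}=y_m/\sigma$ and the best $t_{m+1}$. The Jacobian in $y$ of the limit of \eqref{scaled} is triangular. Its diagonal entries are $-y_i-(i-1)y_{i-1}/y_i<0$ for $i\le m$, and $-\sigma<0$. By the implicit function theorem, \eqref{scaled} has positive solutions with the same $t$ that converge to this $y$. The constraints $\delta_it_i\le H$ hold for small $\rho$.

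Thus the rescaled patch models converge to the limit problem, and they have a gap for all small $\rho$. Proposition \ref{P:real} completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}:} The hypothesis is $B<1/6$. Take $\beta=0$ and use $\nu=1/(4B\sigma^2)$ as the parameter. With $z_i=1-y_i$, equation \eqref{chain} reads
\begin{equation}\label{zi}
t_iy_i=iz_i-(i-1)z_{i-1}-z_i^2 .
\end{equation}
In particular $iz_i\ge(i-1)z_{i-1}$, so $0\le z_m\le1$. Summing \eqref{zi} gives the exact formula
\begin{equation}\label{exact}
\mathcal J-\nu=(m-2\nu)z_m+\nu z_m^2-\sum_{i=1}^mz_i^2-B\sum_{i=1}^mt_i^2 .
\end{equation}
Leaving the first $m$ patches unharvested, that is, taking $t=z=0$, gives $\mathcal J=\nu$.

Let $\nu=m/2$ and try $z_i=\alpha(i/m)^2$ with $\alpha>0$ small. By \eqref{zi},
\[
t_i=\alpha\,\frac{3i^2-3i+1}{m^2}+O(\alpha^2)>0,
\]
so this choice is admissible. From \eqref{exact},
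\[
\lim_{m\to\infty}\lim_{\alpha\to0}\frac{\mathcal J-\nu}{m\alpha^2}=\frac12-\int_0^1s^4\,\mathrm ds-B\int_0^19s^4\,\mathrm ds=\frac95\Big(\frac16-B\Big)>0 .
\]
We can therefore fix $m$, and then $\nu_0\in(m/2,2m)$ close to $m/2$, such that $\max\mathcal J>\nu_0$ at $\nu=\nu_0$.

Put $a_0=2-m/\nu_0>0$ and let $\nu$ range over $[\nu_0,2m]$. By \eqref{exact},
\[
\mathcal J-\nu\le\nu z_m\Big(z_m-2+\frac m\nu\Big).
\]
Since $\max\mathcal J\ge\nu$, no maximizer has $0<z_m<a_0$. At $\nu=\nu_0$ every maximizer has $\mathcal J>\nu_0$, and hence $z_m>a_0$. At $\nu=2m$ the right side is negative for $0<z_m\le1$, so every maximizer has $z_m=0$. The limit problem therefore has a gap at $y_m=1-a_0/2$. Lemma \ref{L:chain} applies with $B_1=0$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{T5}:} (i) Take $m=1$, $\beta>0$ and the parameter $s=\beta\sigma$. Positive solutions of \eqref{chain} have $y=1-t\in(0,1]$, and
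\[
\mathcal J=\mathcal J_0(y)+\frac{\beta^2}{4Bs^2}(y-s)_+^2,\qquad \mathcal J_0(y)=y(1-y)-B(1-y)^2 .
\]
The only maximum point of $\mathcal J_0$ is $y_*=(1+2B)/(2+2B)<1$. Fix $a\in(y_*,1)$ and let $s$ range over $[a,1]$.

For $y\le a$ we have $\mathcal J=\mathcal J_0$, so $y=a$ is never a maximizer. At $s=1$ the only maximizer is $y_*<a$. Fix $\beta$ so large that $\beta^2(1-a)^2/(4Ba^2)>\mathcal J_0(y_*)$. Then at $s=a$ the choice $y=1$ is better than every $y\le a$, so all maximizers have $y>a$. There is thus a gap. Lemma \ref{L:chain} gives the conclusion for $B_1=\beta\rho^4/b$ with any small $\rho>0$, that is, for all small $B_1>0$.

(ii) Use one patch with $V_1=\mu_1=1$. Its positive states are the roots of $g(u)=\tau+h$. Put
\[
\bar h=\min\{H,s_2/B_2\},\qquad \tau_0=g(s_2)-\bar h>0 .
\]
Since $B_1<s_0$, we can choose $\tau_1$ with $g(s_2)<\tau_1<g(B_1)$. Let $\tau\in[\tau_0,\tau_1]$. Every small $h>0$ has a state exceeding $B_1$ by a fixed amount, so the maximum is positive.

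A maximizer therefore has $h>0$, and its state is the largest root of $g(u)=\tau+h$. In particular $u\ne s_1$. At $\tau=\tau_1$ we have $g(u)>g(s_2)$, so $u<s_1$. At $\tau=\tau_0$, suppose that a maximizer has $u<s_1$. Its payoff is positive, so $h<u/B_2$, and hence $h\le\bar h$. Then $\tau_0+h\le g(s_2)$, and there is a root not smaller than $s_2$, a contradiction. So the model has a gap at $u=s_1$, and Proposition \ref{P:real} applies.\qed

\end{document}
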